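# Kernel learning on a budget via initial regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a regularized empirical risk can be minimized by an algorithm that reads $B$ entries of the kernel matrix. Let $\lambda$ be the regularization parameter and $\delta=1/(\lambda\sqrt B)$. For a convex Lipschitz loss satisfying mild conditions, small $\lambda$ and a large sample, the minimax error is of order $\delta\,\Gamma(\delta)$, where $\Gamma$ is the modulus of continuity of the derivative of the loss. It is thus of order $1/(\lambda\sqrt B)$ for the hinge loss and $1/(\lambda^2B)$ for the logistic loss. For smooth losses, we also find the exact dependence on the sample size. These results answer open questions of Cesa-Bianchi, Mansour and Shamir (2015), with no logarithmic gaps. Our algorithm runs in $O(B)$ time. It compresses its own iterates by stochastic gradient descent with initial regularization and uses the compressed vectors in a multilevel gradient estimator.

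Keywords: kernel methods, query complexity, initial regularization, multilevel Monte Carlo, hinge loss

## 1 Introduction

The main expense in training a kernel machine is often the evaluation of the kernel. Let $x_1,\dots,x_n$ be feature vectors in the unit ball of a real Hilbert space $\mathcal H$, let $\ell_1,\dots,\ell_n$ be convex losses, and let $0<\lambda\le1$. We wish to minimize
$$F(\theta):=L(\theta)+\frac\lambda2\|\theta\|^2,\qquad L(\theta):=\frac1n\sum_{i=1}^n\ell_i(\langle\theta,x_i\rangle).$$
An *algorithm with budget $B$* knows $\lambda$ and the losses. It reads at most $B$ entries $\langle x_i,x_l\rangle$, chosen adaptively and possibly at random. It then outputs $\alpha\in\mathbb R^n$, which represents $\hat\theta=\sum_i\alpha_ix_i$. Its excess risk is $\mathcal R(\hat\theta):=F(\hat\theta)-\min F$.

This model is due to Cesa-Bianchi et al. (2015). For Lipschitz losses, training on $\sqrt B$ random examples gives an expected excess risk of order $1/(\lambda\sqrt B)$. They show that this is optimal for the absolute loss when the label is tuned to $\lambda$. For the hinge loss, they obtain a lower bound only when $B=O(\lambda^{-2})$, and pose the case of larger budgets as an open problem. For the squared loss, they prove a lower bound of order $(\lambda\sqrt B)^{-3}$. They leave open whether it is tight, and whether smooth losses admit better algorithms.

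Our approach comes from a different problem. For noiseless least squares, Kahalé (2026) introduces stochastic gradient descent with initial regularization (SGDIR), which applies a ridge penalty for $m$ steps and then removes it. When the target is in the range of the square root of the covariance operator, its risk is of order $m^{-2}\log^2m$. Our problem is neither noiseless nor quadratic. However, the minimizer of $F$ always satisfies this source condition, and any approximate minimizer supplies noiseless labels, namely its own predictions. SGDIR can therefore replace an iterate by a much shorter kernel expansion that makes nearly the same predictions.

### 1.1 Contributions

Let $\mathcal E_\phi(n,\lambda,B)$ be the infimum, over algorithms with budget $B$, of the worst-case expected excess risk when every $\ell_i$ equals $\phi$. This covers classification losses $\phi(y_iu)$, because a label $y_i=\pm1$ can be absorbed into $x_i$. With $\phi'$ denoting the right derivative, set
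$$\Gamma(\delta):=\sup_{u\in\mathbb R}\,[\phi'(u+\delta)-\phi'(u)].$$
We obtain three results for $B\ge\lambda^{-2}$.

1. For all smooth convex losses, we give an algorithm with budget $B$ and running time $O(B)$ whose expected excess risk is
$$O\left(\frac1{\lambda^2B}\min\Big(1,\frac n{\lambda B}\Big)\right).$$
Accuracy $\epsilon$ thus needs $O(\lambda^{-2}\epsilon^{-1})$ kernel evaluations, against order $\lambda^{-2}\epsilon^{-2}$ for subsampling.

2. We prove a matching lower bound for every loss with nonzero slope and curvature at the origin. This includes the logistic, squared hinge and squared losses.

3. For Lipschitz losses, under mild conditions, we prove that $\mathcal E_\phi\asymp\delta\,\Gamma(\delta)$ with $\delta=1/(\lambda\sqrt B)$, once $n$ exceeds a constant times $\sqrt B/\Gamma(\delta)$. In particular, subsampling is optimal for the hinge loss until the budget reaches a constant fraction of $n^2$.

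### 1.2 Other related work

Fernández et al. (2019) determine, up to a logarithmic factor, the number of kernel evaluations needed to approximate the coefficient vector of kernel ridge regression in relative error. The upper bound is due to Musco and Musco (2017). They note that the bound of Cesa-Bianchi et al. (2015) on the objective value is not known to be tight. Nyström methods that preserve the statistical accuracy of the exact minimizer are analyzed by Rudi et al. (2017) and Della Vecchia et al. (2020). Backurs et al. (2017) give conditional hardness results at very high accuracy.

Several of our tools are borrowed. Cotter et al. (2013) sparsify a trained predictor by fitting its own predictions. Our gradient estimator is a multilevel Monte Carlo estimator (Heinrich 2001, Giles 2008). Our outer loop is the variance-reduced method of Johnson and Zhang (2013), run with an inexact gradient as in Frostig et al. (2015). Hard kernel matrices with hidden blocks appear in Cesa-Bianchi et al. (2015) and Fernández et al. (2019). We add random signs, and auxiliary examples that are held at the roughest point of the loss.

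Section 2 states our assumptions. Section 3 analyzes the components of the algorithm, and Section 4 assembles them. Section 5 proves the lower bounds, and Section 6 lists remaining questions. The appendices contain the proofs deferred from the text.

## 2 Notation and main assumptions

Let $\theta^*$ be the minimizer of $F$, and set $\|u\|_\Sigma^2:=n^{-1}\sum_i\langle u,x_i\rangle^2$. We abbreviate $\ell_i'(\langle\theta,x_i\rangle)$ to $\ell_i'[\theta]$. A *random index* is uniform on $\{1,\dots,n\}$ and independent of all earlier draws.

Vectors are stored as lists of indices and coefficients. We write $|\theta|$ for the length of the list, so that computing $\langle\theta,x_i\rangle$ takes $|\theta|$ kernel evaluations. A list longer than $n$ is shortened by merging repeated indices. The *cost* of a computation counts kernel evaluations, evaluations of the losses and their derivatives, random indices and arithmetic operations. Constants in $O(\cdot)$ are absolute. Let $\kappa$ be the power of two with $1/\lambda\le\kappa<2/\lambda$.

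Sections 3 and 4.1 use the following assumption.

**Assumption A1.** Each $\ell_i$ is convex and has a $1$-Lipschitz derivative. Moreover, either (a) the losses are nonnegative and $L(0)\le1$, or (b) $|\ell_i'|\le1$ for all $i$.

Under A1, we have $\ell_i(u)-\ell_i(v)-\ell_i'(v)(u-v)\ge\frac12(\ell_i'(u)-\ell_i'(v))^2$. Since $\nabla F(\theta^*)=0$, it follows that
$$\lambda\|\theta-\theta^*\|^2+\frac1n\sum_i(\ell_i'[\theta]-\ell_i'[\theta^*])^2\le2\mathcal R(\theta).\tag{1}$$
Furthermore, $n^{-1}\sum_i\ell_i'[\theta^*]^2\le2$. This is clear in case (b), and follows from $\ell_i'^2\le2\ell_i$ and $L(\theta^*)\le F(0)\le1$ in case (a). As $\lambda\theta^*=-n^{-1}\sum_i\ell_i'[\theta^*]x_i$, the Cauchy–Schwarz inequality gives
$$|\langle u,\theta^*\rangle|\le\sqrt2\,\kappa\|u\|_\Sigma\qquad\text{for all }u\in\mathcal H.\tag{2}$$
This is the source condition of Kahalé (2026) with parameter $r=1/2$.

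We also use a result of Lacoste-Julien et al. (2012). Run $T$ stochastic subgradient steps of size $2/(\lambda(t+1))$, $1\le t\le T$, on a $\lambda$-strongly convex function, with subgradients of second moment at most $G^2$. Then the linearly weighted average of the iterates has expected excess risk at most $2G^2/(\lambda(T+1))$. For $1$-Lipschitz losses and initial vector $0$, the iterates have norm at most $1/\lambda$, so we can take $G=2$. With at most $T^2$ kernel evaluations, we obtain $\hat\theta$ such that
$$E[\mathcal R(\hat\theta)]\le\frac8{\lambda(T+1)},\qquad|\hat\theta|\le T.\tag{3}$$

The classification of Lipschitz losses uses a second assumption.

**Assumption A2.** The function $\phi$ is convex and $1$-Lipschitz, is not affine, and is not minimized at $0$. Its derivative is Lipschitz on the two half-lines outside some bounded interval.

If $\phi$ is affine or minimized at $0$, then $F$ can be minimized without any kernel evaluation. The last condition only excludes roughness at infinity.

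Under A2, there are $U\ge1$ and $c>0$ such that, for each $\delta\in(0,1]$, some $u_0\in[-U,U]$ satisfies
$$\phi'(u_0+\delta)-\phi'(u_0)\ge c\max(\Gamma(\delta),\delta).\tag{4}$$
Indeed, for large $U$, the increments with $|u_0|>U$ are at most a constant times $\delta$, and $\phi'(U)>\phi'(-U)$. Covering $[-U,U]$ by intervals of length $\delta$ gives an increment of order at least $\delta$ with $|u_0|\le U$.

## 3 Bounding the expected excess risk

Computing a batch gradient on $N$ examples at a vector of length $N$ takes $N^2$ kernel evaluations. This section reduces that cost, and then shows how an approximate gradient improves an iterate.

### 3.1 Compression by SGDIR

Given an anchor $a$, a target $\tau$ and an integer $m\ge1$, let $w_0=a$. For $0\le t<2m$, draw a random index $i_t$ and set
$$\tilde w_t=w_t-\rho_t(w_t-a),\qquad w_{t+1}=\tilde w_t-\langle\tilde w_t-\tau,x_{i_t}\rangle x_{i_t},\qquad\rho_t=\frac{\mathbf 1(t<m)}{t+1}.$$
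Define $\mathrm{SGDIR}(a,\tau,m):=m^{-1}\sum_{t=m}^{2m-1}w_t$. Its length is at most $|a|+2m$. Its cost is $O(m(|a|+m))$, plus $O(m|\tau|)$ for the labels $\langle\tau,x_{i_t}\rangle$.

Lemma 1 is the form of the $m^{-2}$ bound of Kahalé (2026) that we need. We use the weights $1/(t+1)$ of Halpern (1967) in place of a constant penalty. The estimate for the first phase is close to one of Griebel and Oswald (2018).

**Lemma 1.** *Let $h=\mathrm{SGDIR}(a,\tau,m)$, with $a$ and $\tau$ deterministic. Then $\|h-\tau\|\le\|a-\tau\|$ and*
$$E\|h-\tau\|_\Sigma^2\le\frac{\|a-\tau\|^2}m.\tag{5}$$
*If $a=0$, then also*
$$E\|h-\tau\|_\Sigma^2\le\frac{4\kappa^2}{m^2}+\frac{2\|\tau-\theta^*\|^2}m.\tag{6}$$

*Proof.* Let $u_t=\tilde w_t-\tau=(1-\rho_t)(w_t-\tau)+\rho_t(a-\tau)$. Because $\|x_i\|\le1$,
$$\|w_{t+1}-\tau\|^2\le\|u_t\|^2-\langle u_t,x_{i_t}\rangle^2.\tag{7}$$
By induction, $\|w_t-\tau\|\le\|a-\tau\|$ for all $t$, which gives the first claim. Taking expectations in (7), summing over $m\le t<2m$ and using convexity yields
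$$E\|h-\tau\|_\Sigma^2\le m^{-1}E\|w_m-\tau\|^2.\tag{8}$$
This proves (5).

Now let $a=0$, and suppose first that $\tau=\theta^*$. Then $u_t+\rho_t\theta^*=(1-\rho_t)(w_t-\theta^*)$, and (2) gives
$$\|u_t\|^2-(1-\rho_t)^2\|w_t-\theta^*\|^2\le-2\rho_t\langle u_t,\theta^*\rangle\le\|u_t\|_\Sigma^2+2\kappa^2\rho_t^2.$$
By (7), the numbers $D_t=E\|w_t-\theta^*\|^2$ satisfy $(t+1)^2D_{t+1}\le t^2D_t+2\kappa^2$ for $t<m$. Hence $D_m\le2\kappa^2/m$.

For fixed indices, the map $\tau\mapsto w_m-\tau$ is linear and has norm at most $1$. A general target therefore satisfies $E\|w_m-\tau\|^2\le4\kappa^2/m+2\|\tau-\theta^*\|^2$, and (6) follows from (8). ∎

### 3.2 A multilevel gradient estimator

Let $A=2^{17}$. Call a pair $(N,s)$ of powers of two *admissible* if $\kappa\le s\le N$, and either $s=\kappa$ or $N\ge n$. Fix such a pair. Suppose that, for each power of two $M\in[\kappa,N]$, we hold a random vector $\theta^{(M)}$ with
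$$E[\mathcal R(\theta^{(M)})]\le\kappa/M,\qquad|\theta^{(M)}|\le7AM.\tag{9}$$
These will be the iterates of our algorithm. Write $\theta=\theta^{(N)}$ and $N=2^Js$. For $0\le j\le J$, set
$$q_j=2^{\lfloor\min(j,J-j)/2\rfloor},\qquad v_j=\frac{\kappa^2}{2^js^2},$$
$$\tau_j=\mathrm{SGDIR}(\theta^{(2^js)},\theta,s),\qquad h_j=\mathrm{SGDIR}(a_j,\tau_j,q_js),$$
where $a_j=0$ if $2j\le J$ and $a_j=\theta^{(2^js/q_j)}$ otherwise. All the $\tau_j$ use the same $2s$ random indices, so that the labels $\langle\theta,x_i\rangle$ are computed once. Each $h_j$ uses new indices.

Every one of these vectors results from a regularized phase followed by an unregularized one. When the anchor is an earlier iterate, the training run that produced it has already done the work of the first phase.

**Lemma 2.** *We have $E\|h_j-\theta\|_\Sigma^2\le112v_j$ and $|h_j|=O(2^js/q_j)$. The total cost of computing $h_0,\dots,h_J$ is $O(Ns)$.*

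Set $h_{J+1}=\theta$ and $M_j=\lceil AN2^{-j}\sqrt{q_j}\rceil$. Let $g_j$ be the average of $(\ell_i'[h_{j+1}]-\ell_i'[h_j])x_i$ over $M_j$ random indices. If $N<n$, let $g_{-1}$ be the average of $\ell_i'[h_0]x_i$ over $AN$ random indices. If $N\ge n$, let $g_{-1}=\nabla L(h_0)$. Our estimator of $\nabla L(\theta)$ is $g:=\sum_{j=-1}^Jg_j$.

**Lemma 3.** *The vector $g$ has length at most $6AN$, costs $O(Ns)$, and satisfies*
$$E\|g-\nabla L(\theta)\|^2\le\frac{\kappa^2}{16Ns^2}.$$

The bound contains no logarithm because $\sum_jq_j^{-1/2}$ is bounded independently of $J$.

### 3.3 Improving an iterate

Given $\theta$ and $g$, let $\gamma=2^{-7}$, $T=2^{12}\kappa$ and $u_0=\theta$. With random indices $i_t$, set
$$u_{t+1}=u_t-\gamma\big((\ell_{i_t}'[u_t]-\ell_{i_t}'[\theta])x_{i_t}+g+\lambda u_t\big),\qquad\theta^+=\frac1T\sum_{t=0}^{T-1}u_t.\tag{10}$$
Each $u_t$ is a combination of $\theta$, $g$ and $t$ examples. Thus $|\theta^+|\le|\theta|+|g|+T$, and the cost is $O(T(|\theta|+|g|+T))$.

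**Lemma 4.** *For deterministic $\theta$ and $g$,*
$$E[\mathcal R(\theta^+)]\le\tfrac18\mathcal R(\theta)+2\kappa\|g-\nabla L(\theta)\|^2.$$

## 4 Convergence results

### 4.1 Smooth losses

Repeating the steps of Section 3 gives our main upper bound.

**Theorem 1.** *Suppose that Assumption A1 holds and $\lambda^{-2}\le B\le n^2$. There is an algorithm with budget $B$ and cost $O(B)$ such that*
$$E[\mathcal R(\hat\theta)]\le\frac C{\lambda^2B}\min\Big(1,\frac n{\lambda B}\Big),$$
*where $C$ is an absolute constant.*

*Proof.* Start with $N=s=\kappa$. In case (a), set $\theta^{(\kappa)}=0$. In case (b), obtain $\theta^{(\kappa)}$ from (3) with $8\kappa$ steps.

An *epoch* computes $g$ at $\theta=\theta^{(N)}$ as in Section 3.2, and then $\theta^+$ by (10). If $N<n$, it stores $\theta^+$ as $\theta^{(2N)}$ and doubles $N$. Otherwise, it overwrites $\theta^{(N)}$ with $\theta^+$ and doubles $s$.

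As long as the epochs use admissible pairs, they preserve (9) and the bound
$$E[\mathcal R(\theta^{(N)})]\le\frac{\kappa^3}{Ns^2}.\tag{11}$$
Indeed, both hold initially. By Lemmas 3 and 4, $E[\mathcal R(\theta^+)]\le\kappa^3/(4Ns^2)$, which suffices after either doubling. If $N<n$, then $|\theta^+|\le7AN+6AN+T\le14AN$. If $N\ge n$, then $|\theta^+|\le n\le N$.

There is an absolute constant $C_0\ge1$ such that the initialization costs at most $C_0\kappa^2$ and an epoch costs at most $C_0Ns$. Assume first that $B\ge C_0\kappa^2$. Run epochs while $2C_0Ns\le B$, and output the last iterate. Since $Ns$ doubles at each epoch, the total cost is at most $B$. Every pair used is admissible, because $s>\kappa$ implies $N\ge n$, and then $Ns\le B\le N^2$.

At termination, $Ns>B/(2C_0)$ and $s\ge\kappa$. Also $N\le2n$, since $\kappa<2\sqrt B\le2n$. Hence (11) gives
$$E[\mathcal R(\hat\theta)]\le\min\Big(\frac{\kappa^2}{Ns},\frac{2n\kappa^3}{(Ns)^2}\Big)\le\min\Big(\frac{8C_0}{\lambda^2B},\frac{64C_0^2n}{\lambda^3B^2}\Big).$$

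If $B<C_0\kappa^2$, the claimed bound is at least $C(\lambda^2B)^{-3/2}\ge C(4C_0)^{-3/2}$, because $n\ge\sqrt B$. It then suffices to output $0$ in case (a), and to use (3) with $\lfloor\sqrt B\rfloor$ steps in case (b). ∎

**Remark 1.** The epochs with $N<n$ access the data only through independent samples. Their analysis is unchanged when $L$ is a population risk. From $O(N)$ samples, where $N\ge1/\lambda$, we thus obtain a regularized excess risk of order $1/(\lambda N)$ at cost $O(N/\lambda)$. The usual kernel implementation of SGD costs order $N^2$.

### 4.2 Lipschitz losses

Smoothing extends Theorem 1 to losses of arbitrary regularity.

**Theorem 2.** *Let $\lambda^{-2}\le B\le n^2$ and $\delta=1/(\lambda\sqrt B)$. Suppose that each $\ell_i$ is convex and $1$-Lipschitz, with $\ell_i'(u+\delta)-\ell_i'(u)\le\Gamma$ for all $u$. There is an algorithm with budget $B$ and cost $O(B)$ such that $E[\mathcal R(\hat\theta)]=O(\delta\Gamma+\lambda\delta^2)$.*

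*Proof.* Let $H=\Gamma/\delta+\lambda$, so that the claimed bound is $O(H\delta^2)$. If $H\delta>1$, then (3) gives an expected excess risk at most $8\delta\le8H\delta^2$. Assume now that $H\delta\le1$, and set
$$\tilde\ell_i(u)=\frac1\delta\int_{-\delta/2}^{\delta/2}\ell_i(u+v)\,dv.$$
The derivative $\tilde\ell_i'(u)=(\ell_i(u+\delta/2)-\ell_i(u-\delta/2))/\delta$ is bounded by $1$ and is $H$-Lipschitz. For $0\le v\le\delta$, we have $0\le\ell_i(u+v)+\ell_i(u-v)-2\ell_i(u)\le v\Gamma$. Therefore the objective $\tilde F$ built from the $\tilde\ell_i$ satisfies $0\le\tilde F-F\le\delta\Gamma$.

In the variable $H\theta$, the function $H\tilde F$ has losses $H\tilde\ell_i(\cdot/H)$, which satisfy A1(b), and regularization parameter $\lambda/H\le1$. As $B\ge(H/\lambda)^2$, Theorem 1 minimizes it with expected error $O(H^2\delta^2)$. Dividing by $H$ and adding $\delta\Gamma$ gives the result. ∎

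## 5 Lower bounds

The output may give weight to examples whose kernel entries were never read. We show that such weights cannot be right both for an example that is orthogonal to all the others and for one that belongs to a large group.

### 5.1 Hidden groups

Fix positive integers $d$ and $\nu\le n'\le n$, and orthonormal vectors $e_0,\dots,e_{d+\nu}$. Consider an auxiliary instance with $n'$ examples.

The first $\nu$ examples are *hidden*, and are given by $x_i=b_ie_{z_i}$, where all the $b_i$ and $z_i$ are independent and $b_i$ is a uniform sign. With probability $1/2$, we have $z_i=d+i$, and we call $i$ *private*. Otherwise, $z_i$ is uniform on $\{1,\dots,d\}$. Each of these $d$ groups has on average $\mu:=\nu/(2d)$ hidden members.

The remaining examples are deterministic and have norm at most $\sqrt2$. Each lies in the span of $e_0$ and a single $e_j$ with $j\le d$.

Set $\Lambda=4\lambda n'$, and let $w=\sum_jw_je_j$ minimize
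$$\Phi(\theta)=\sum_{i=1}^{n'}\phi(\langle\theta,x_i\rangle)+\frac\Lambda2\|\theta\|^2.$$
Let $\beta$ minimize $u\mapsto\phi(u)+\Lambda u^2/2$. If $i$ is private, then $w_{z_i}=b_i\beta$.

Run a deterministic algorithm with budget $B$ on this instance. Let $I$ be the set of hidden $i$ such that every off-diagonal entry involving $i$ that was read is zero. Changing the signs $(b_i)_{i\in I}$ changes no answer, and hence changes neither $I$ nor $\alpha$.

Let $\mathcal G$ be the $\sigma$-algebra generated by $(z_i)$, $I$ and $(b_i)_{i\notin I}$. Given $\mathcal G$, the output $\alpha$ is fixed and the signs $(b_i)_{i\in I}$ are independent and uniform. For $i\in I$, set $\beta_i=E[b_iw_{z_i}\mid\mathcal G]$. Bessel's inequality, applied to each coordinate, gives
$$E\sum_{i\in I}(\alpha_i-\beta_i)^2\le E\|\hat\theta-w\|^2,\qquad E\sum_{i\in I,\,z_i\le d}\beta_i^2\le\sum_{j=1}^dE[w_j^2].\tag{12}$$

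Given $\Delta>0$, call $i$ *exceptional* if $i\in I$, $z_i\le d$ and $|\beta_i-\beta|<\Delta$. Both of our lower bounds reduce to counting exceptional examples.

**Lemma 5.** *Suppose that $16B\le\nu d$ and that, for every deterministic algorithm with budget $B$, the expected number of exceptional examples is at most $\nu/8$. Then $\mathcal E_\phi(n,\lambda,B)\ge\lambda\nu\Delta^2/16$.*

*Proof.* For a hidden $i$, consider the run in which $i$ is made private and the other examples are unchanged. Let $\alpha_i^0$ be the coefficient that this run assigns to $i$. Let $Q_i$ be the set of $j\in\{1,\dots,d\}$ such that it reads some entry $\langle x_i,x_l\rangle$ with $\langle x_l,e_j\rangle\ne0$.

The pair $(\alpha_i^0,Q_i)$ is independent of $(z_i,b_i)$. This run is the actual one when $i$ is private, which has probability $1/2$. Each query involves at most two examples, so $\sum_iE|Q_i|\le4B$.

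If $z_i\notin Q_i$, induction on the queries shows that the two runs coincide. Then $i\in I$ and $\alpha_i=\alpha_i^0$. Consequently, $i\in I$ and $|\alpha_i-\beta_i|\ge\Delta/2$ in each of the following cases:

- $|\alpha_i^0-\beta|\ge\Delta/2$ and $i$ is private;
- $|\alpha_i^0-\beta|<\Delta/2$, $z_i\in\{1,\dots,d\}\setminus Q_i$, and $i$ is not exceptional.

The expected number of such $i$ is at least
$$\sum_{i=1}^\nu\Big(\frac12-\frac{E|Q_i|}{2d}\Big)-\frac\nu8\ge\frac\nu4.$$
By (12), $E\|\hat\theta-w\|^2\ge\nu\Delta^2/16$. Conditioning on the random seed extends this bound to randomized algorithms.

To obtain an instance of the original problem, let $\varrho=n'\lfloor n/n'\rfloor/n\in[1/2,1]$ and $\varsigma=(4\varrho)^{-1/2}$. Repeat each vector $\varsigma x_i$ exactly $\lfloor n/n'\rfloor$ times, and complete the sample with zero vectors. All norms are at most $1$, and $F(\theta)=(\varrho/n')\Phi(\varsigma\theta)$ up to an additive constant.

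An algorithm for this instance with output $\hat\theta$ yields one for the auxiliary instance with the same budget and output $\varsigma\hat\theta$. By strong convexity, $\mathcal R(\hat\theta)\ge2\varrho\lambda\|\varsigma\hat\theta-w\|^2$, which concludes the proof. ∎

### 5.2 Lipschitz losses

The next theorem shows that Theorem 2 is sharp for each loss satisfying A2.

**Theorem 3.** *Suppose that $\phi$ satisfies Assumption A2. There are positive constants $c$, $C$ and $\lambda_0$, depending only on $\phi$, with the following property. If $\lambda\le\lambda_0$, $\delta=1/(\lambda\sqrt B)\le1$ and $n\ge C\sqrt B/\Gamma(\delta)$, then*
$$c\,\delta\,\Gamma(\delta)\le\mathcal E_\phi(n,\lambda,B)\le C\,\delta\,\Gamma(\delta).$$

*Proof.* The upper bound follows from Theorem 2 and (4). For the lower bound, we add to each group known examples whose predictions sit where $\phi'$ increases fastest. They keep $w_1,\dots,w_d$ small, whereas private examples still require the weight $\beta$. In this proof, the constants in $\asymp$ depend only on $\phi$.

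*Parameters.* Replacing $\phi(u)$ with $\phi(-u)$ if necessary, choose $\eta\in(0,1]$ such that $\phi'\le-\eta$ on $(-\infty,\eta]$. Let $\delta_1=\eta\delta/768$, and let $u_0\in[-U,U]$ satisfy (4) at scale $\delta_1$. Define $\Gamma_0$ and $\sigma_0$ by
$$\phi'(u_0)=\sigma_0-\Gamma_0/2,\qquad\phi'(u_0+\delta_1)=\sigma_0+\Gamma_0/2.$$
As $\Gamma$ is nondecreasing and subadditive, $\Gamma_0\asymp\Gamma(\delta)$. Set
$$K=\Big\lceil\frac{2U}{\eta^2}\Big\rceil,\quad k=\Big\lceil\frac{256K}{\eta^2\Gamma_0^2}\Big\rceil,\quad\mu=Kk,\quad d=\Big\lceil\sqrt{8B/\mu}\Big\rceil,\quad\nu=2\mu d,\quad n'=3\nu.$$
We have $\mu\asymp\Gamma_0^{-2}$. By (4), this is at most a constant times $\delta^{-2}=\lambda^2B$, so $\mu\le B$ when $\lambda_0$ is small. It follows that
$$8B\le\mu d^2\le32B,\qquad\nu\asymp\sqrt B/\Gamma(\delta).$$
In particular, $16B\le\nu d$, and $n'\le n$ when $C$ is large. Moreover, $\Lambda=12\lambda\nu=24\lambda\mu d\ge1$, and
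$$\Lambda^2\delta_1^2\le\frac{\eta^2\mu}{32},\qquad\frac{8\mu^2}{k^2\Gamma_0^2}\le\frac{\eta^2\mu}{32}.\tag{13}$$

*The deterministic examples.* The graph of the subdifferential $\partial\phi$ over $[-\eta,\eta]$ is connected. On this graph, the product of the two coordinates takes every value in $[-\eta^2,\eta^2]$. If $\lambda_0\le\eta^2/(24U^2)$, there are therefore $v\in[-\eta,\eta]$ and $\bar\sigma\in\partial\phi(v)$ with
$$u_0\sigma_0/K+v\bar\sigma+12\lambda U^2=0.\tag{14}$$
For each $j\in\{1,\dots,d\}$, include $k$ copies of each of the two vectors $(u_0/U)e_0\pm e_j$. Include also $\nu$ copies of $(v/U)e_0$, and add zero vectors to reach $n'$ examples.

*Optimality conditions.* Let $t=u_0w_0/U$ and $S_j=\sum_{i:z_i=j}b_i$. At the minimizer $w$, there are subgradients $\sigma_j^\pm\in\partial\phi(t\pm w_j)$, $\zeta_i\in\partial\phi(b_iw_{z_i})$ and $\sigma'\in\partial\phi(vw_0/U)$ such that
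$$k(\sigma_j^+-\sigma_j^-)+\sum_{i:z_i=j}b_i(\zeta_i-\phi'(0))+\Lambda w_j=-\phi'(0)S_j\qquad(1\le j\le d),\tag{15}$$
$$u_0\sigma/K+v\sigma'+12\lambda Uw_0=0,\qquad\text{where }\sigma=\frac1{2d}\sum_{j=1}^d(\sigma_j^++\sigma_j^-).\tag{16}$$
If $w_j\ne0$, every term on the left of (15) is zero or has the sign of $w_j$. Hence
$$k|\sigma_j^+-\sigma_j^-|+\Lambda|w_j|\le|S_j|\qquad\text{if }w_j\ne0.\tag{17}$$
Subtract (14) from (16) and multiply by $w_0/U-1$. The monotonicity of $\partial\phi$ then gives
$$(t-u_0)(\sigma-\sigma_0)\le0.\tag{18}$$

*Size of the coordinates.* Let $\bar S=d^{-1}\sum_{j=1}^d|S_j|$, and suppose that $\bar S<k\Gamma_0$. If $t>u_0+\delta_1$, all subgradients at $t+|w_j|$ are at least $\sigma_0+\Gamma_0/2$. Therefore
$$\frac{\sigma_j^++\sigma_j^-}2\ge\sigma_0+\frac{\Gamma_0}2-\frac{|S_j|}{2k}.$$
This follows from (17) when $w_j\ne0$, and is immediate when $w_j=0$. Averaging over $j$ gives $\sigma>\sigma_0$, which contradicts (18). In the same way, $t<u_0$ would give $\sigma<\sigma_0$, again contradicting (18). Thus $t\in[u_0,u_0+\delta_1]$.

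If in addition $|w_j|>\delta_1$, the points $t\pm w_j$ lie on opposite sides of this interval. Then $|\sigma_j^+-\sigma_j^-|\ge\Gamma_0$, and (17) gives $|S_j|\ge k\Gamma_0$.

We have shown that $|w_j|\le\delta_1$ unless $\max(\bar S,|S_j|)\ge k\Gamma_0$. Since $\Lambda|w_j|\le|S_j|$ always holds,
$$\Lambda^2w_j^2\le\Lambda^2\delta_1^2+\frac{S_j^2(S_j^2+\bar S^2)}{k^2\Gamma_0^2}.$$
Now $E[\bar S^4]\le E[S_j^4]\le\mu+3\mu^2\le4\mu^2$. By the Cauchy–Schwarz inequality and (13), $\Lambda^2E[w_j^2]\le\eta^2\mu/16$.

*Conclusion.* As $\Lambda\ge1$, we have $\beta\ge\eta/\Lambda$. Take $\Delta=\eta/(2\Lambda)$, so that every exceptional example has $\beta_i>\Delta$. By (12), their expected number is at most
$$\Delta^{-2}\sum_{j=1}^dE[w_j^2]\le\frac{\mu d}4=\frac\nu8.$$
Lemma 5 gives $\mathcal E_\phi\ge\eta^2/(9216\lambda\nu)\asymp\delta\,\Gamma(\delta)$. ∎

### 5.3 Smooth losses

For smooth losses, hidden examples alone yield the dependence on $n$ found in Theorem 1.

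**Theorem 4.** *Let $\phi$ be convex and twice continuously differentiable near $0$, with $\phi'(0)\ne0$ and $\phi''(0)>0$. There is $c>0$, depending only on $\phi$, such that for $\lambda^{-2}\le B\le cn^2$,*
$$\mathcal E_\phi(n,\lambda,B)\ge\frac c{\lambda^2B}\min\Big(1,\frac n{\lambda B}\Big).$$

### 5.4 Relation with previous work

For the hinge loss $\phi(u)=\max(1-u,0)$, we have $\Gamma\equiv1$. Theorem 3 gives
$$\mathcal E_\phi(n,\lambda,B)\asymp\frac1{\lambda\sqrt B}\qquad\text{for }\lambda\le\lambda_0\text{ and }\lambda^{-2}\le B\le cn^2.$$
This settles the open problem of Cesa-Bianchi et al. (2015) on the hinge loss. The same rate holds for every loss that satisfies A2 and has a kink. One example is $|u-1|$, which answers their question of whether the label in the absolute-loss bound must depend on $\lambda$.

For the logistic, squared hinge and squared losses, Theorems 1 and 4 give
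$$\mathcal E_\phi(n,\lambda,B)\asymp\delta^2\min\Big(1,\frac{\delta n}{\sqrt B}\Big),\qquad\delta=\frac1{\lambda\sqrt B}.$$
Smoothness thus at least squares the subsampling rate $\delta$. Their lower bound $\delta^3$ for the squared loss is tight when $B\asymp n^2$, and is too small by a factor of order $\min(1/\delta,n/\sqrt B)$ in general.

Intermediate rates occur as well. If $\Gamma(\delta)\asymp\delta^p$ with $0<p<1$, then Theorem 3 gives the rate $(\lambda^2B)^{-(1+p)/2}$.

## 6 Conclusion

We have shown that the number of kernel evaluations needed to minimize a regularized risk is governed by the modulus of continuity of the derivative of the loss. Subsampling is optimal for losses with a kink. For smooth losses, the fast noiseless rate of initial regularization leads to a better algorithm, which is optimal in $n$, $\lambda$ and $B$ up to a constant factor.

For losses of intermediate regularity, we have not determined the minimax error when $\sqrt B\ll n\ll\sqrt B/\Gamma(\delta)$. Our bounds are worst-case over kernel matrices, and faster rates may hold under a capacity condition. Finally, our constants are large, and the practical value of the algorithm remains to be tested.

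## Appendix A. Proof of Lemma 2

By (1) and (9), $E\|\theta^{(M)}-\theta^*\|^2\le2\kappa^2/M$. Hence $E\|\theta^{(M)}-\theta\|^2\le8\kappa^2/M$ for $M\le N$. Applying Lemma 1 conditionally on its inputs gives
$$E\|\tau_j-\theta\|_\Sigma^2\le8v_j,\qquad E\|\tau_j-\theta\|^2\le8sv_j.$$
As $E\|\theta-\theta^*\|^2\le2sv_j$, we also have $E\|\tau_j-\theta^*\|^2\le20sv_j$.

If $2j\le J$, then $q_j^2\ge2^{j-1}$, and (6) yields
$$E\|h_j-\tau_j\|_\Sigma^2\le\frac{4\kappa^2}{q_j^2s^2}+\frac{40v_j}{q_j}\le48v_j.$$
If $2j>J$, then $E\|a_j-\theta\|^2\le8q_jsv_j$, so $E\|a_j-\tau_j\|^2\le32q_jsv_j$. By (5), $E\|h_j-\tau_j\|_\Sigma^2\le32v_j$. In both cases,
$$E\|h_j-\theta\|_\Sigma^2\le2(48+8)v_j=112v_j.$$

Since $q_j^2\le2^j$, we have $|h_j|\le|a_j|+2q_js=O(2^js/q_j)$.

The labels shared by the $\tau_j$ cost $O(s|\theta|)=O(Ns)$. Given these labels, $\tau_j$ costs $O(2^js^2)$ and has length $O(2^js)$. Then $h_j$ costs $O(q_j2^js^2)$, which is $O(2^{(J+j)/2}s^2)$ because $q_j\le2^{(J-j)/2}$. The sum over $j$ is $O(2^Js^2)=O(Ns)$. ∎

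## Appendix B. Proof of Lemma 3

Each value of $q_j$ occurs at most four times, so
$$\sum_{j=0}^Jq_j^{-1/2}\le\frac4{1-2^{-1/2}}<14.$$

Given $\theta$ and $h_0,\dots,h_J$, the vectors $g_{-1},\dots,g_J$ are independent, and their means sum to $\nabla L(\theta)$. Thus $E\|g-\nabla L(\theta)\|^2$ is the sum of their expected conditional variances.

For $j\ge0$, Assumption A1 and Lemma 2 bound the $j$-th term by
$$\frac{E\|h_{j+1}-h_j\|_\Sigma^2}{M_j}\le\frac{336v_j}{M_j}\le\frac{336\kappa^2}{ANs^2\sqrt{q_j}}.$$
The term $j=-1$ vanishes if $N\ge n$. Otherwise $s=\kappa$, and by (1) this term is at most
$$\frac3{AN}\Big(E\|h_0-\theta\|_\Sigma^2+2E[\mathcal R(\theta)]+2\Big)\le\frac{348}{AN}=\frac{348\kappa^2}{ANs^2}.$$
The variance bound follows, since $336\cdot14+348\le A/16$.

Next, $M_j\le2AN2^{-j}\sqrt{q_j}\le2AN2^{-3j/4}$. Hence $\sum_jM_j\le5AN$ and $|g|\le6AN$.

Both $h_j$ and $h_{j+1}$ have length $O(2^js/q_j)$, because $q_{j+1}\ge q_j/2$ for $j<J$ and $q_J=1$. Therefore $g_j$ costs $O(Ns\,q_j^{-1/2})$, and these costs sum to $O(Ns)$. Finally, $|h_0|\le2s$, so $g_{-1}$ costs $O(Ns)$. ∎

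## Appendix C. Proof of Lemma 4

Let $\xi=g-\nabla L(\theta)$ and $Y_i(u)=(\ell_i'[u]-\ell_i'[\theta^*])x_i$, and let $\bar Y(u)$ be the average of $Y_i(u)$ over $i$. As $\nabla F(\theta^*)=0$, the vector that multiplies $\gamma$ in (10) equals
$$G_t=Y_{i_t}(u_t)+\lambda(u_t-\theta^*)-\big(Y_{i_t}(\theta)-\bar Y(\theta)\big)+\xi.$$
Its conditional mean given $u_t$ is $\nabla F(u_t)+\xi$. By (1) and $\lambda\le1$,
$$E[\|G_t\|^2\mid u_t]\le8\mathcal R(u_t)+8\mathcal R(\theta)+4\|\xi\|^2.$$
By strong convexity,
$$\langle\nabla F(u_t)+\xi,u_t-\theta^*\rangle\ge\mathcal R(u_t)+\frac\lambda2\|u_t-\theta^*\|^2+\langle\xi,u_t-\theta^*\rangle\ge\mathcal R(u_t)-\frac\kappa2\|\xi\|^2.$$
Since $8\gamma\le1\le\kappa$, it follows that
$$E\|u_{t+1}-\theta^*\|^2\le E\|u_t-\theta^*\|^2-\gamma E[\mathcal R(u_t)]+8\gamma^2\mathcal R(\theta)+2\gamma\kappa\|\xi\|^2.$$
Sum over $t<T$, and use convexity together with $\|\theta-\theta^*\|^2\le2\kappa\mathcal R(\theta)$. This gives
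$$E[\mathcal R(\theta^+)]\le\Big(\frac{2\kappa}{\gamma T}+8\gamma\Big)\mathcal R(\theta)+2\kappa\|\xi\|^2.$$
The factor in parentheses equals $1/8$. ∎

## Appendix D. Proof of Theorem 4

By symmetry, assume that $G:=-\phi'(0)>0$. Let $H=\phi''(0)$, and choose $\eta>0$ such that $|\phi''-H|\le H/4$ on a neighborhood of $[-\eta,\eta]$. Set $c_1=\min(\eta/G,\,1/(2H),\,1/4)$ and
$$d=\Big\lceil\max\Big(\frac1{4c_1\lambda},\frac{16B}n\Big)\Big\rceil,\qquad n'=\nu=\max\big(64d,\lceil16B/d\rceil\big).$$
There are no deterministic examples. Since $1/\lambda\le\sqrt B\le\sqrt c\,n$, we have $\nu\le n$ when $c$ is small. By construction, $16B\le\nu d$, $\mu\ge32$ and $2\mu\le c_1\Lambda$. Also, $d$ is at most a constant times $\sqrt B$. Hence, with constants depending on $\phi$,
$$d\asymp\max(1/\lambda,B/n),\qquad\nu d\asymp B.\tag{19}$$

Consider a hidden example $i$ whose group $j=z_i$ has $p\le2\mu$ members, and fix the other signs. The coordinate $w_j$ minimizes
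$$u\mapsto\sum_{l:z_l=j}\phi(b_lu)+\Lambda u^2/2.$$
Let $w^\pm$ be its value when $b_i=\pm1$. By strong convexity, $|w^\pm|\le pG/\Lambda\le\eta$.

Let $\Psi$ be the derivative of this function when $b_i=1$, and set $r=pH/\Lambda\le1/2$. Then $\Psi(w^+)=0$, while
$$\Psi(w^-)=\phi'(w^-)+\phi'(-w^-)=-2G+\int_0^{w^-}\big(\phi''(u)-\phi''(-u)\big)\,du.$$
The integral is at most $H|w^-|/2\le Gr/2$ in absolute value. By the mean value theorem, there are $\epsilon_1,\epsilon_2\in[-1/4,1/4]$ such that
$$\frac{w^+-w^-}2=\frac G\Lambda\cdot\frac{1+\epsilon_1r}{1+(1+\epsilon_2)r}.$$
The last fraction lies in $[1-2r,\,1-r/4]$. For $i\in I$, the number $\beta_i$ is an average of such half-differences. Therefore
$$\frac G\Lambda-\frac{2GHp}{\Lambda^2}\le\beta_i\le\frac G\Lambda-\frac{GHp}{4\Lambda^2}.$$
The same bounds hold for $\beta$ with $p=1$. If $\mu/2\le p\le2\mu$, it follows that
$$\beta-\beta_i\ge\frac{GH}{\Lambda^2}\Big(\frac\mu8-2\Big)\ge\frac{GH\mu}{16\Lambda^2}=\frac{GH}{512\lambda^2\nu d}=:\Delta.$$

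Given $z_i\le d$, the group size $p$ has mean in $[\mu,\mu+1]$ and variance at most $\mu$. By Chebyshev's inequality, it falls outside $[\mu/2,2\mu]$ with probability at most $4/\mu\le1/8$. The expected number of exceptional examples is thus at most $\nu/8$. Lemma 5 and (19) give
$$\mathcal E_\phi(n,\lambda,B)\ge\frac{G^2H^2}{2^{22}\lambda^3\nu d^2}\asymp\frac1{\lambda^3B}\min\Big(\lambda,\frac nB\Big).\qquad∎$$
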